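\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Globally optimal information disclosure with private preferences for a uniform and a symmetric log-concave source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform observes two independent sources and may show one of them to a user. The user estimates both, weights the two squared errors by a private preference, and can describe that preference with one of $n$ messages. We solve this signaling game exactly when one source is uniform and the other has a symmetric log-concave density, such as the Gaussian. For every $n$ and every positive prior density, we construct an equilibrium that minimizes the expected loss over all strategies, and we give its loss by a formula. The platform discloses the uniform source on a monotone diagonal band, so that its choice carries information about the value it withholds. For any two symmetric unimodal sources with positive densities and finite variances, we also show that the best of the previously known weighted-quadratic equilibria is within a factor of two of the optimum, and that this factor is sharp.
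\end{abstract}

\section{Introduction}

A platform that shows one item instead of another tells its user two things: the content of the item, and the fact that this item was chosen. A user who knows the selection rule can learn from both. The best rule therefore need not show the most relevant item, even when the platform and the user have the same objective.

Vasconcelos and C\^amara \cite{VC} proposed a game in which this question can be posed. It combines hard information \cite{Milgrom} with cheap talk \cite{CS}. The user sends a coarse message about a private preference, and the platform then discloses one of two independent sources. They proved that there is an equilibrium in which the user reports an interval of preferences and the platform discloses the source with the larger weighted squared deviation from its mean. Their planner optimizes within this family of disclosure policies. That leaves open what the best equilibrium is, and how much the family loses.

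The difficulty is present even when the preference is known. The game is then the observation-driven scheduling problem of Vasconcelos and Mitra \cite{VM}, a nonconvex team problem with signaling, as in Witsenhausen's counterexample \cite{Wit}. For independent Gaussian sources, they showed that disclosing the larger deviation is person-by-person optimal, and they conjectured that it is globally optimal. Numerical work by Vasconcelos and Zhang \cite{VZ} points the other way: it reports a loss of $0.303$, against $0.363$, for two independent standard Gaussians. Global optimality is known for symmetric unimodal sources when each source has its own estimator, which never sees the value of the other source \cite{VGNM}. For a single receiver, we know of no pair of independent continuous sources for which the optimum had been determined for all weights.

Our main contribution is such a solution. Let $X_1$ be uniform on $[-b,b]$, and let $X_2$ be independent of it, with an even log-concave density. We prove that the least loss with weights $w$ and $1-w$ is
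\begin{multline}\label{eq:main}
V(w)=\frac1{2b}\int_{-b}^{b}\min_{g\in\R}\ \E\min\Big\{(1-w)(X_2-g)^2,\\
\frac w4\,(b+x\sgn X_2)^2\Big\}\,dx .
\end{multline}
The joint design of the disclosure and estimation policies thus reduces to a scalar minimization for each $x$. An optimal policy discloses $X_1$ between two nondecreasing curves. If the density of $X_2$ is positive and strictly log-concave, this policy is unique up to reflection. Together with an interval partition of the preferences, these policies form an equilibrium that no other strategy profile improves.

A uniform source does not satisfy the full-support assumption of \cite{VC}, and we do not solve the case of two Gaussians at a fixed weight. We do obtain two sharp results that apply to that case. For symmetric unimodal sources, the planner's equilibrium of \cite{VC} is within a factor of two of the optimum. If also $X_2$ is log-concave and the density of $X_1$ is continuous at its mode, we find the first two terms of $V(w)$ as $w\to1$.

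The proof assigns a price to each pair of source values, which decouples the two estimators. The resulting bound is a form of the Lagrangian bound for facility location \cite{CFN}. Linear programming relaxations of nonclassical teams were studied by Jose and Kulkarni \cite{JK}. The new step here is a price for which the bound is attained. Its construction uses log-concavity to control centroids, as in scalar quantization \cite{Trushkin}. For two identical uniform sources with equal weights, our policy reduces to the classical two-player hat-guessing strategy \cite{Hats}. Gao, Akyol and Ba\c{s}ar \cite{GAB} showed that asymmetric scheduling can beat symmetric scheduling in a different problem, with one source and two channels.

Section II describes the game. Section III derives the optimal policies, the efficient equilibrium, and the bounds for sources with full support. Section IV works out an example in closed form, and Section V lists open questions.

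\section{Problem setup}

We use the game of \cite{VC}, but allow bounded sources. The sources $X_1,X_2$ are independent and have even densities $f_1,f_2$ and finite variances $\sigma_1^2,\sigma_2^2$. Nonzero means can be removed by translation. The preference $\Theta$ is independent of the sources and has a positive density on $(0,1)$. All policies are measurable, and $r_+=\max\{r,0\}$.

\subsection{Communication constraints and game sequence}

The user observes $\Theta$ and sends $M=\psi(\Theta)\in\{1,\ldots,n\}$. The platform chooses $S=\gamma(M,X_1,X_2)\in\{1,2\}$ and discloses $(S,X_S)$. The user then forms estimates $(\hat X_1,\hat X_2)=\eta(M,S,X_S)$, with $\hat X_S=X_S$. Letting $\eta$ depend on $\Theta$ would not help, because the conditional mean is best for every preference.

\subsection{Loss function}

Both agents incur the loss
\[
\Theta(X_1-\hat X_1)^2+(1-\Theta)(X_2-\hat X_2)^2 .
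\]
Let $\mathcal L_n^\star$ be the infimum of its expectation over all $(\psi,\gamma,\eta)$. Let $V(w)$ be the corresponding infimum when $\Theta$ is the known constant $w$.

For $w\in(0,1)$ we absorb the weights by setting
\[
X=\sqrt w\,X_1,\qquad Y=\sqrt{1-w}\,X_2 .
\]
A pair of disclosure and estimation policies is then a triple $(A,F,G)$. On the set $A\subset\R^2$, the source $X$ is withheld and is estimated by $F(Y)$. Off $A$, the source $Y$ is withheld and is estimated by $G(X)$. Write $J(A,F,G)$ for the expected loss. Optimizing $A$ pointwise gives
\begin{equation}\label{eq:V}
V(w)=\inf_{F,G}\E\min\{(X-F(Y))^2,(Y-G(X))^2\}.
\end{equation}
The weighted-quadratic disclosure (WQD) policy of \cite{VC} corresponds to $F=G=0$. Its loss is
\[
W(w)=\E\min\{X^2,Y^2\}.
\]

\subsection{Solution concept}

\begin{definition}
A triple $(\psi,\gamma,\eta)$ is a \emph{Bayesian Nash equilibrium} (BNE) if every type of user sends a best message, the platform makes a best choice at every $(m,x_1,x_2)$, and $\eta$ is a version of the conditional mean. It is \emph{efficient} if its expected loss is $\mathcal L_n^\star$.
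\end{definition}

From here through Section III-C, $X_1$ is uniform on $[-b,b]$. Thus $X$ is uniform on $[-a,a]$, where $a=b\sqrt w$. We write $f$ for the density of $Y$.

\begin{definition}\label{def:band}
Let $G$ be odd and nondecreasing on $(-a,a)$, with $G(x)\le(a+x)/2$ for $x\ge0$. Put
\[
u(x)=\Big(G(x)+\frac{a+x}2\Big)_+ .
\]
The \emph{monotone band disclosure} (MBD) policy generated by $G$ discloses $X$ if and only if
\[
-u(-X)\le Y\le u(X).
\]
Its estimates are $G$ and the odd function $F$ given, for $y>0$, by
\[
F(y)=\frac{\xi(y)-a}2,\qquad \xi(y)=\sup\{x\in(-a,a):u(x)<y\}.
\]
\end{definition}

\begin{remark}
The function $u$ is nondecreasing and tends to $0$ at $-a$. A user who is shown $y>0$ therefore learns that $X$ lies between $-a$ and $\xi(y)$, and $F(y)$ is the midpoint of this interval. Under a WQD policy, in contrast, the estimate of the withheld source never changes.
\end{remark}

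\section{Main Result}

We will show that an MBD policy attains $V(w)$ whenever $f$ is log-concave. We begin with the loss of these policies. Define
\[
c(x,g)=\E\min\Big\{(Y-g)^2,\ \frac{(a+x\sgn Y)^2}4\Big\},
\]
and note that $c(-x,-g)=c(x,g)$. When $x$ is understood, we write
\[
p=\frac{a+|x|}2,\qquad q=\frac{a-|x|}2 .
\]

\begin{proposition}\label{prop:band}
The MBD policy generated by $G$ has loss $\E\,c(X,G(X))$.
\end{proposition}

\begin{proof}
For $y>0$ and $\xi=\xi(y)$,
\[
\int_{-a}^{\xi}(x-F(y))^2dx=\frac{(a+\xi)^3}{12}=\int_{-a}^{\xi}\frac{(a+x)^2}4\,dx .
\]
The case $y<0$ is symmetric. The expected loss is therefore unchanged if we charge $(a+x\sgn y)^2/4$ whenever $X$ is withheld.

For $x\ge0$ we have $0\le G(x)\le p$. Hence, for $y\ne0$, the inequality $|y-G(x)|\le(a+x\sgn y)/2$ is equivalent to $-u(-x)\le y\le u(x)$. The same holds for $x<0$ by symmetry. So the policy always pays the smaller of the two terms in the definition of $c$.
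\end{proof}

\subsection{A Lower Bound on the Expected Loss}

A \emph{price} is a measurable function $\rho(x,y)\ge0$ with $\E\rho(X,Y)^2<\infty$. Given a price, define
\begin{align*}
\Phi_y(t)&=\E\big(\rho(X,y)^2-(X-t)^2\big)_+,\\
\Psi_x(t)&=\E\big(\rho(x,Y)^2-(Y-t)^2\big)_+ .
\end{align*}

\begin{lemma}\label{lem:dual}
For any independent $X,Y$, any price, and any $(A,F,G)$,
\begin{equation}\label{eq:dual}
J(A,F,G)\ge\E\rho^2-\E\Phi_Y(F(Y))-\E\Psi_X(G(X)).
\end{equation}
Equality holds if and only if, almost surely,
\begin{equation}\label{eq:slack}
\begin{aligned}
|X-F(Y)|\le\rho\le|Y-G(X)|&\quad\text{on }A,\\
|Y-G(X)|\le\rho\le|X-F(Y)|&\quad\text{off }A.
\end{aligned}
\end{equation}
Suppose that some triple satisfies \eqref{eq:slack}, and that almost surely its estimates $F(Y)$ and $G(X)$ maximize $\Phi_Y$ and $\Psi_X$. Then this triple is optimal, and every optimal triple has the same properties.
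\end{lemma}

\begin{proof}
For $\alpha,\beta\ge0$,
\[
\alpha\ge\rho^2-(\rho^2-\alpha)_+-(\rho^2-\beta)_+,
\]
with equality exactly when $\alpha\le\rho^2\le\beta$. Take $\alpha$ to be the squared error that is incurred and $\beta$ the other one. Taking expectations and using independence gives \eqref{eq:dual} and \eqref{eq:slack}. The last assertion follows because the right side of \eqref{eq:dual} is at least $\E\rho^2-\E\sup\Phi_Y-\E\sup\Psi_X$, which does not depend on the triple.
\end{proof}

By Fubini's theorem, $\Psi_x$ is locally absolutely continuous, with almost-everywhere derivative
\begin{equation}\label{eq:der}
\Psi_x'(t)=2\,\E\big[(Y-t)\,\mathbf 1\{|Y-t|<\rho(x,Y)\}\big].
\end{equation}
For fixed $x$, we say that $t$ \emph{covers} $y$ if $|y-t|<\rho(x,y)$. An open interval $I$ is the \emph{cell} of $t$ if this inequality holds on $I$ and the strict reverse inequality holds outside the closure of $I$. We use the analogous formula and terms for $\Phi_y$, with $x$ ranging over $(-a,a)$.

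We now construct the price. Call $f$ \emph{regular} if it is positive and even and $\log f$ is strictly concave. Lemmas \ref{lem:price}--\ref{lem:row} assume that $f$ is regular. For $g\in\R$, $r\ge0$ and $p>0$, let
\[
H(g,r,p)=\int_{-r}^{p}e\,\frac{f(g+e)}{f(g)}\,de .
\]
This vanishes exactly when $g$ is the centroid of $(g-r,g+p)$. The function $H$ is continuous, strictly decreasing in $r$, and strictly increasing in $p$. It is also strictly decreasing in $g$, because the ratio $f(g+e)/f(g)$ strictly decreases in $g$ for $e>0$ and strictly increases for $e<0$. Finally, $H(0,p,p)=0$.

For $0\le y\le p$, we have $H(0,y,p)\ge0\ge H(p-y,p,p)$. Hence
\[
H(g,y+g,p)=0
\]
has a unique nonnegative root $g=g_p(y)$, which lies in $[0,p-y]$. Define
\[
\rho_p(y)=\begin{cases}y+g_p(y),&0\le y\le p,\\ p,&y\ge p.\end{cases}
\]
Our price is
\begin{equation}\label{eq:price}
\rho(x,y)=\rho_{(a+|x|)/2}(|y|).
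\end{equation}
It is designed to make a whole interval of estimates of $Y$ equally good.

\begin{lemma}\label{lem:price}
The function $g_p$ strictly decreases on $[0,p]$ to $g_p(p)=0$. The function $\rho_p(y)$ is positive, jointly continuous, strictly increasing in $p$, and strictly increasing in $y$ on $[0,p]$. In particular, $\rho_p(y)\le p$, with equality exactly when $y\ge p$.
\end{lemma}

\begin{proof}
The function $H(g,y+g,p)$ is continuous, strictly decreasing in $g$ and $y$, and strictly increasing in $p$. So its root is continuous, strictly decreasing in $y$, and strictly increasing in $p$. This gives every claim except monotonicity of $\rho_p$ in $y$. For that, use $H(g_p(y),\rho_p(y),p)=0$. As $y$ increases, the first argument strictly decreases, so the second must strictly increase.
\end{proof}

\subsection{Structural Results}

\begin{lemma}\label{lem:G}
For each $x\in(-a,a)$, the function $c(x,\cdot)$ has a unique minimizer $G(x)$. The function $G$ generates an MBD policy. For $x\ge0$ and $l=u(-x)$,
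\begin{equation}\label{eq:link}
G(x)=g_p(l),\qquad \rho_p(l)=\max\{q,G(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\ge0$. The derivative of $c(x,\cdot)$ at $g$ is $-2\int e f(g+e)\,de$, where the integral is over those $e$ for which $|e|<(a+x\sgn(g+e))/2$.

If $g<0$, this set contains $(-q,q)$ and lies in $(-q,p)$. The derivative is then at most $-2f(g)H(g,q,q)<0$. If $g>p$, the derivative is $-2f(g)H(g,p,p)>0$. If $0\le g\le p$, it is
\[
-2f(g)\,H(g,\max\{q,g\},p).
\]
The last factor is strictly decreasing in $g$, nonnegative at $0$, and negative at $p$. Its root $G(x)\in[0,p)$ is thus the unique minimizer.

As $x$ increases, $p$ increases and $q$ decreases, so the root increases. Also $G(0)=0$, and $G$ is odd by the symmetry of $c$. Finally, $l=(q-G(x))_+\le p$ and $l+G(x)=\max\{q,G(x)\}$, which gives \eqref{eq:link}.
\end{proof}

In the next two lemmas, the price is \eqref{eq:price}, and $u$ and $\xi$ belong to the policy of Lemma \ref{lem:G}.

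\begin{lemma}\label{lem:col}
Fix $x$ and put $\bar g=g_p(0)$. The set of maximizers of $\Psi_x$ is $[-\bar g,\bar g]$. If $t=g_p(l)$ with $l\in[0,p]$, then the cell of $t$ is $(-l,t+p)$, and the cell of $-t$ is its mirror image.
\end{lemma}

\begin{proof}
Since $\Psi_x$ is even, it is enough to consider $t\ge0$. For $y>0$, the quantity $y-t-\rho_p(y)$ has the sign of $y-t-p$. Indeed, both are negative for $y<p$, and they coincide for $y\ge p$.

Let $t=g_p(l)$. For $y>0$ we have $t-y<\bar g\le\rho_p(y)$, so the positive part of the cell ends at $t+p$. At a point $-y\le0$, the relevant quantity is $y+t-\rho_p(y)$. It is positive if $y>p$. Otherwise it equals $g_p(l)-g_p(y)$, which has the sign of $y-l$. So the cell is $(-l,t+p)$, and \eqref{eq:der} gives
\[
\Psi_x'(t)=2f(t)H(t,l+t,p)=0 .
\]
As $l$ ranges over $[0,p]$, the point $t$ ranges over $[0,\bar g]$.

Now let $t>\bar g$. Then no nonpositive point is covered. The cell is $(y_1,t+p)$, where $y_1>0$ solves $y_1+\rho_p(y_1)=t$. Since $t-y_1=\rho_p(y_1)\ge\bar g$,
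\[
\Psi_x'(t)=2f(t)H(t,t-y_1,p)<2f(t)H(\bar g,\bar g,p)=0 .
\]
\end{proof}

\begin{lemma}\label{lem:row}
Fix $y>0$. Let $Z_y$ be the zero set in $[-a,a]$ of
\[
\delta(x)=\rho(x,y)-\frac{a+x}2 .
\]
\begin{enumerate}
\item $Z_y$ is an interval $[z_0,z_1]\subset(-a,a]$ that contains $\xi(y)$. Either $z_0=z_1<0$ or $z_0=0$.
\item The maximizers of $\Phi_y$ are the points $\pm(z-a)/2$ with $z\in Z_y$. The cell of $(z-a)/2$ is $(-a,z)$, and that of $(a-z)/2$ is $(-z,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By Lemma \ref{lem:price}, $\delta$ is continuous, $\delta(-a)>0$, and $\delta$ strictly decreases on $[-a,0]$. On $[0,a]$ we have $\delta\le0$, with equality exactly when $x\le2y-a$. Thus $Z_y$ has the stated form, with $\delta>0$ to its left and $\delta<0$ to its right.

To see that $\xi(y)\in Z_y$, it suffices to check that
\[
u(x)<y\ \Rightarrow\ \delta(x)\ge0,\qquad u(x)\ge y\ \Rightarrow\ \delta(x)\le0 .
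\]
For $x\ge0$, the first implication follows from $u(x)\ge p$, and the second is automatic. For $x<0$, we have $\delta(x)=\rho_p(y)-q$. By \eqref{eq:link} applied to $-x$, we have $\rho_p(u(x))\ge q$, with equality if $u(x)>0$. Both implications now follow because $\rho_p$ is nondecreasing.

2) The function $\Phi_y$ is even, and it is nondecreasing on $(-\infty,-a]$. Let $t\in(-a,0]$ and $z=2t+a$, so that $t$ is the midpoint of $(-a,z)$. For $x\ge t$,
\begin{equation}\label{eq:cover}
\rho(x,y)-|x-t|=\delta(x)+\frac{z-x}2 .
\end{equation}
For $x\in(t,z)$, the reflected point $x'=2t-x$ lies in $(-a,t)$ and satisfies $|x'|\ge|x|$. Hence
\begin{equation}\label{eq:reflect}
\rho(x',y)-|x'-t|\ge\rho(x,y)-|x-t|,
\end{equation}
and the inequality is strict if $t<0$.

Suppose first that $z\le z_1$. By \eqref{eq:cover}, all of $[t,z)$ is covered. By \eqref{eq:reflect}, so is all of $(-a,z)$. This interval contributes zero to $\Phi_y'(t)$, because $X$ is uniform. If $z<z_0$, a right neighborhood of $z$ is covered too, so $\Phi_y'(t)>0$. If $z\in Z_y$, then \eqref{eq:cover} is negative for $x>z$. In that case the cell is $(-a,z)$ and $\Phi_y'(t)=0$.

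Suppose next that $z_1<z<a$, so that $t<0$. Then \eqref{eq:cover} is negative on $[z,a]$. The supremum $x_0$ of the covered points therefore lies in $(t,z)$, and \eqref{eq:cover} vanishes there. By \eqref{eq:reflect}, each covered point to the right of $t$ has a covered reflection, and their contributions to $\Phi_y'(t)$ cancel. By strictness and continuity, the points just to the right of $x_0$ also have covered reflections, although they are not covered themselves. Hence $\Phi_y'(t)<0$. These signs identify the maximizers.
\end{proof}

\begin{theorem}[Structure]\label{thm:structure}
Let $X_1$ be uniform on $[-b,b]$, let $X_2$ be independent of $X_1$ with an even log-concave density, and let $w\in(0,1)$.
\begin{enumerate}
\item The optimal loss is $V(w)=\E\min_g c(X,g)$, which is \eqref{eq:main}. It is attained by an MBD policy in which $G(x)$ minimizes $c(x,\cdot)$ for each $x$.
\item If the density of $X_2$ is regular, then this band and its image under $x\mapsto-x$ are the only optimal disclosure policies, up to null sets.
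\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Optimality for regular $f$.} Take the MBD policy $(A,F,G)$ of Lemma \ref{lem:G}. By \eqref{eq:link}, Lemma \ref{lem:col} and symmetry, $G(x)$ maximizes $\Psi_x$ and has cell $(-u(-x),u(x))$. Up to endpoints, this is where $Y$ is withheld. By Lemma \ref{lem:row} and symmetry, $F(y)$ maximizes $\Phi_y$ for $y\ne0$, and its cell is the interval where $X$ is withheld. Thus \eqref{eq:slack} holds, and Lemma \ref{lem:dual} shows that the policy is optimal. Proposition \ref{prop:band} gives its loss.

\emph{Optimality for general $f$.} Convolve $f$ with the $\mathcal N(0,1/j)$ density, multiply by $e^{-y^2/j}$, and normalize. Convolution preserves log-concavity, so this gives regular densities that converge to $f$ in $L^1$. Denote the corresponding objects by $V_j$, $c_j$ and $G_j$.

In \eqref{eq:V} we may assume $|F|\le a$, and then the integrand is at most $4a^2$. Hence $V_j(w)\to V(w)$. The integrand defining $c$ is at most $a^2$, so $c_j\to c$ uniformly. This proves the formula. By Helly's selection theorem, a subsequence of $G_j$ converges pointwise to a function $G$ as in Definition \ref{def:band}. Since $c$ is continuous in $g$, the limit $G(x)$ minimizes $c(x,\cdot)$. By Proposition \ref{prop:band}, its MBD policy attains $V(w)$.

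\emph{Uniqueness.} Let $f$ be regular and let $(\tilde A,\tilde F,\tilde G)$ be optimal. We ignore null sets, using Fubini's theorem to pass between sections. By Lemma \ref{lem:dual}, the estimates are maximizers, and each source is withheld exactly on the cell of its estimate.

By Lemma \ref{lem:col}, $Y$ is withheld on an interval $(-\tilde l(x),\tilde u(x))$ with $\tilde l,\tilde u\ge0$. Each endpoint of this cell is a strictly increasing function of $\tilde G(x)$, so either endpoint determines the cell. The sections $\tilde A_y=\{x:\tilde u(x)<y\}$, $y>0$, are nested. By Lemma \ref{lem:row}, each is a nonempty interval that reaches $-a$ or $a$. Being nested, they all reach a common end. After reflecting $x$ if necessary, this end is $-a$.

Thus $\tilde A_y=(-a,z)$ for some $z\in Z_y$. The intersection of this interval with $(-a,0)$ is the same for all $z\in Z_y$, including $z=\xi(y)$. So $\tilde u=u$ on $(-a,0)$, and hence $\tilde A=A$ on the half-plane $x<0$.

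The sections with $y<0$ are also nested and reach a common end. For $-a/2<y<0$ they miss $(-a,0)$, because those of $A$ do. The common end is therefore $a$. The preceding argument, applied after $(x,y)\mapsto(-x,-y)$, gives $\tilde A=A$ on $x>0$.
\end{proof}

\subsection{Existence Result}

We return to private preferences. The function $V$ is concave, because it is an infimum of affine functions. It is continuous on $[0,1]$, because also $0\le V(w)\le\min\{w\sigma_1^2,(1-w)\sigma_2^2\}$.

Fix $\psi$, and let $w_m=\E[\Theta\mid M=m]$ for each message of positive probability. Given $M=m$, the estimation errors are independent of $\Theta$. The platform and the user then face the problem with known weight $w_m$. Consequently,
\begin{equation}\label{eq:reduce}
\mathcal L_n^\star=\inf_\psi\E V(w_M).
\end{equation}
This identity does not require a uniform source.

\begin{theorem}[Existence]\label{thm:existence}
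Let $X_1$ be uniform on $[-b,b]$, and let $X_2$ have an even log-concave density. For every $n$,
\begin{equation}\label{eq:partition}
\mathcal L_n^\star=\min_{I_1,\ldots,I_n}\sum_{m=1}^n\mathbf P(\Theta\in I_m)\,V\big(\E[\Theta\mid\Theta\in I_m]\big),
\end{equation}
where the minimum is over partitions of $[0,1]$ into $n$ intervals and $V$ is given by \eqref{eq:main}. There is an efficient BNE in which the user reports the interval of a minimizing partition that contains $\Theta$. After message $m$, the platform uses, outside a null set, the MBD policy of Theorem \ref{thm:structure} with weight $\E[\Theta\mid\Theta\in I_m]$.
\end{theorem}

\begin{proof}
We follow the planner's argument of \cite{VC}, with optimal policies in place of WQD policies. The sum in \eqref{eq:partition} is continuous in the endpoints of the intervals, if degenerate intervals contribute zero. It therefore has a minimum $K$. By concavity, splitting an interval does not increase the sum, so some minimizer has $n$ nondegenerate intervals.

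Fix an optimal MBD policy for each $w\in(0,1)$, and let $L(w\mid\theta)$ be the loss that it gives to type $\theta$. This is affine in $\theta$, and $L(w\mid\theta)\ge V(\theta)$ with equality at $\theta=w$. For every $\psi$,
\begin{equation}\label{eq:chain}
\E V(w_M)=\E L(w_M\mid\Theta)\ge\E\min_mL(w_m\mid\Theta)\ge K .
\end{equation}
To see the last step, split $[0,1]$ into at most $n$ intervals, on each of which one of the affine functions is smallest. Its conditional mean on such an interval $I$ is at least $V(\E[\Theta\mid\Theta\in I])$. Together with \eqref{eq:reduce}, this proves \eqref{eq:partition}.

Now let $\psi$ report the interval of a minimizing partition with no degenerate intervals. Equality holds throughout \eqref{eq:chain}, so almost every type sends a best message. By continuity, every type does. After message $m$, the estimates are conditional means, and the platform's choice is a best response almost everywhere. Otherwise, changing one of them would give a loss below $V(w_m)$. Replace the platform's choice by a best response on the exceptional null set. This changes no expected loss, and the estimates remain versions of the conditional means. The result is an efficient BNE.
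\end{proof}

\subsection{Sources with Full Support}

We now drop the assumption that $X_1$ is uniform.

\begin{theorem}[Efficiency of WQD policies]\label{thm:general}
Let $X_1,X_2$ be independent, with positive, even, unimodal densities and finite variances.
\begin{enumerate}
\item We have $W(w)\le2V(w)$ for all $w$. The planner's WQD equilibrium of \cite[Theorem 2]{VC} has loss at most $2\mathcal L_n^\star$. For each $n$, no smaller constant holds for all such sources and all priors.
\item Suppose also that $f_1$ is finite and continuous at $0$ and that $f_2$ is log-concave. For $y\ge0$, let
\[
R(y)=y+\E[X_2\mid X_2>-y].
\]
As $\varepsilon=\sqrt{(1-w)/w}\to0$,
\begin{align*}
\frac{V(w)}{1-w}&=\sigma_2^2-\tfrac43f_1(0)\,\E\big[R(|X_2|)^3\big]\,\varepsilon+o(\varepsilon),\\
\frac{W(w)}{1-w}&=\sigma_2^2-\tfrac43f_1(0)\,\E\big[|X_2|^3\big]\,\varepsilon+o(\varepsilon).
\end{align*}
\end{enumerate}
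\end{theorem}

\begin{proof}
1) Both losses vanish at $w\in\{0,1\}$, so let $w\in(0,1)$. By Khinchine's theorem \cite{DJ}, an even unimodal density is a mixture of centered uniform densities. Condition on the two mixing variables, so that $X$ and $Y$ are independent and uniform on $[-\alpha,\alpha]$ and $[-\beta,\beta]$. Put $\kappa=1/\alpha+1/\beta$.

For any $F,G$, the union bound shows that both absolute errors exceed $t$ with probability at least $(1-\kappa t)_+$. The conditional loss is thus at least
\[
\int_0^\infty2t(1-\kappa t)_+\,dt=\frac1{3\kappa^2}.
\]
For $F=G=0$, that probability is
\[
(1-t/\alpha)_+(1-t/\beta)_+\le(1-\kappa t/2)_+^2,
\]
so the conditional loss is at most $2/(3\kappa^2)$. Averaging gives $W\le2V$.

The equilibrium of \cite[Theorem 2]{VC} minimizes the expected loss over all choices of $n$ WQD weights, with each type sending a best message. Its loss is therefore at most $\E W(w_M)\le2\E V(w_M)$ for every $\psi$. Now use \eqref{eq:reduce}.

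For sharpness, first take both sources uniform on $[-1,1]$. Disclose $X_1$ when the signs agree, with $\hat X_2=\frac12\sgn X_1$. Otherwise disclose $X_2$, with $\hat X_1=-\frac12\sgn X_2$. This gives every type the loss $1/24$. Every WQD equilibrium has loss at least $\E W(\Theta)$, and $W(1/2)=1/12$. Now mix each source with a standard Gaussian of vanishing weight, and let the prior concentrate at $1/2$. The ratio of these two losses tends to $2$.

2) Divide the loss by $1-w$, so that now $X=X_1/\varepsilon$ and $Y=X_2$. The function $\mu(y)=\E[Y\mid Y>-y]$ is continuous and strictly decreases to $0$. For a log-concave density, the mean residual life $\E[Y-s\mid Y>s]$ is nonincreasing in $s$ \cite{BB}. Its value at $s=-y$ is $R(y)$, so $R$ is nondecreasing.

Use the price $\rho(x,y)=R(|y|)$. As in Lemma \ref{lem:col}, the point $t=\mu(l)$, $l\ge0$, has cell $(-l,\infty)$, and so $\Psi_x'(t)=0$. A point $t>\mu(0)$ has cell $(y_1,\infty)$ with $y_1>0$ and
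\[
t-y_1=R(y_1)\ge R(0)\ge\E[Y-y_1\mid Y>y_1],
\]
and so $\Psi_x'(t)\le0$. Therefore every point of $[-\mu(0),\mu(0)]$ maximizes $\Psi_x$, and the maximum is $\Psi_x(0)=\E\rho^2-\sigma_2^2$. The density of $X$ is at most $\varepsilon f_1(0)$, so $\Phi_y\le\frac43\varepsilon f_1(0)R(|y|)^3$. Inequality \eqref{eq:dual} now gives the lower bound on $V$.

For the upper bound, withhold $X$ exactly when
\[
0<-X\sgn Y<2R(|Y|),
\]
and set $F(y)=-R(|y|)\sgn y$. For $x>0$, the source $Y$ is then withheld on a half-line from $-l$ to $\infty$, for some $l\ge0$. Set $G(x)=\mu(l)$ and extend $G$ oddly. Condition \eqref{eq:slack} holds, and $G(x)$ maximizes $\Psi_x$. With $R=R(|Y|)$, the loss is therefore
\[
\sigma_2^2-\varepsilon\,\E\int_{-R}^{R}(R^2-e^2)\,f_1\big(\varepsilon(F(Y)+e)\big)\,de .
\]
Since $R\le|Y|+\mu(0)$ has all moments, dominated convergence gives the expansion of $V$. The expansion of $W$ follows in the same way from $\E\min\{X^2,Y^2\}=\sigma_2^2-\E(Y^2-X^2)_+$.
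\end{proof}

\begin{remark}
The terms of order $\varepsilon$ measure the gain over always disclosing $X_1$. Since $R(y)>y$, WQD policies miss a fixed fraction of this gain as $w\to1$. When $X_2$ is Gaussian, numerical integration gives $\E[R(|X_2|)^3]/\E[|X_2|^3]\approx1.55$.
\end{remark}

\section{Numerical Example}

Let both sources be uniform on $[-1,1]$. Since $V(w)=V(1-w)$, take $w\ge1/2$ and put $s=\sqrt{w/(1-w)}$. After dividing the loss by $1-w$, we have $a=s$ and $Y=X_2$.

For $g\ge0$, the derivative of $c(x,\cdot)$ has the sign of $g$ minus the midpoint of the interval on which $Y$ is withheld, whenever that interval is nonempty. For $x>0$, this gives the following minimizers and minima:
\[
\begin{array}{c|c|c}
&g&c(x,g)\\\hline
q\le1/2&1/2&1/24+q^2/2\\
1/2\le q\le1&1-q&q^2-2q^3/3\\
q\ge1&0&1/3
\end{array}
\]
Averaging over $q$, which is uniform on $(0,s/2)$, yields
\[
V(w)=\begin{cases}
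\dfrac1{24}-\dfrac{(s-1)^3(s+1)}{48s(1+s^2)},&\frac12\le w\le\frac45,\\[3mm]
(1-w)\Big(\dfrac13-\dfrac5{16s}\Big),&\frac45\le w<1.
\end{cases}
\]
For comparison, $W(w)=(1-w)\big(\frac13-\frac1{6s}\big)$. At $w=1/2$, the band is the sign-matching rule in the proof of Theorem \ref{thm:general}.

Now let $\Theta$ be uniform on $[0,1]$. A user who reveals nothing has efficient loss
\[
\mathcal L_1^\star=\tfrac1{24}\approx0.0417 .
\]
As $n\to\infty$, the efficient loss falls to
\[
\E V(\Theta)=\tfrac14-\tfrac{15}{32}\arctan\tfrac12\approx0.0327 .
\]
The difference is the exact cost of keeping the preference private. Every WQD equilibrium, for any $n$, has loss at least
\[
\E W(\Theta)=\tfrac{4-\pi}{16}\approx0.0537 .
\]
In this example, complete privacy with efficient disclosure gives a smaller expected loss than complete revelation with WQD disclosure.

The efficient messages also have a notable form. The function $V$ is flat to second order at $1/2$, so reporting a weak preference has little value. With $n=2$, the threshold $1/2$ gives the loss $V(1/4)\approx0.0384$. The threshold $1/5$ gives
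\[
\tfrac15V(1/10)+\tfrac45V(3/5)\approx0.0378 .
\]
So the efficient two-interval partition is asymmetric, although the game treats the two sources alike.

\section{Conclusions and Future work}

We determined the least achievable loss and an efficient equilibrium of the disclosure game for a uniform source and an independent symmetric log-concave source. The user reports an interval of preferences, as in \cite{VC}. The platform uses a monotone band, which lets its choice inform the user about the withheld source. For symmetric unimodal sources with full support, the best WQD equilibrium loses at most a factor of two.

The case of two Gaussian sources at a fixed weight remains open. Lemma \ref{lem:dual} still applies to it, but Proposition \ref{prop:band} and Lemma \ref{lem:row} use the uniform density, and we do not know whether any price gives a tight bound. Correlated sources and the disclosure of several out of many sources are two further settings in which to look for exact prices.

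\end{document}
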